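\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{The sharp constant in the $\eps$-net theorem and the size of weighted relative approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $d\geq 2$ and let $\eps\to 0$. We show that the smallest $\eps$-net of a range space of VC dimension $d$ has, in the worst case, $(d-1+o(1))\frac1\eps\log\frac1\eps$ points. This closes the gap between the constants $d-2+\frac{2}{d+2}$ and $d$ obtained by Koml\'os, Pach and Woeginger in 1992. More generally, we find the asymptotic worst-case size of the smallest weighted sample that has relative error less than $\gamma$ above the level $\eps$, when $\gamma=\eps^{a+o(1)}\leq 1$ and $0\leq a<\frac12$. The lower bound in this second result rests on an estimate for the probability that a weighted Bernoulli sum exceeds its mean.
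\end{abstract}

\noindent\emph{Keywords}: $\eps$-nets; relative deviation bounds; VC dimension; weighted Bernoulli sums; mean absolute deviation

\section{Prologue, related work and main results}

By a \emph{range space} we mean a probability space $(\Omega,P)$ together with a countable family $\A$ of events. The \emph{traces} of $\A$ on a set $S$ are the sets $A\cap S$ with $A\in\A$. The Vapnik--Chervonenkis \emph{dimension} is the largest size of a set all of whose subsets are traces. We write $P_N$ for the empirical measure of $N$ points, and we reserve $\Prob$ and $\E$ for random choices made by us. Logarithms are natural and, throughout,
\[ L=\log\frac1\eps . \]
This article asks how many points are needed in order to approximate $P$ on $\A$ with a prescribed relative error, when the points may be chosen freely.

Greenberg and Mohri \cite{GM} proved that a binomial random variable with mean larger than $1$ reaches its mean with probability more than $\frac14$. Pelekis and Ramon \cite{PR} improved this for large variance, using the mean absolute deviation and the tail conditional expectation. A main motivation for both papers is the relative deviation inequality (see \cite{Vapnik, AST} and, for a complete proof, \cite{CGM}). Combined with Sauer's lemma, it states that $N$ independent points from a range space of dimension at most $d$ satisfy, for every $\tau>0$,
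\begin{equation}\label{vapnik}
\Prob\left[P(A)-P_N(A)>\tau\sqrt{P(A)}\ \text{ for some } A\in\A\right]\leq 4(2N+1)^d e^{-N\tau^2/4}.
\end{equation}
See \cite{LLM, Portier} for more recent bounds of this kind. These results concern random points, and they leave open what the best choice of points can achieve.

The weakest requirement is that every $A\in\A$ with $P(A)\geq\eps$ should contain one of the points. Such a set of points is called an \emph{$\eps$-net} \cite{HW}. Let $f_d(\eps)$ be the least integer $n$ such that every range space of dimension at most $d$ has an $\eps$-net with at most $n$ points. Koml\'os, Pach and Woeginger \cite{KPW} showed that, for $d\geq2$,
\begin{equation}\label{kpw}
d-2+\frac{2}{d+2}\ \leq\ \liminf_{\eps\to0}\frac{\eps f_d(\eps)}{L}\ \leq\ \limsup_{\eps\to0}\frac{\eps f_d(\eps)}{L}\ \leq\ d .
\end{equation}
To our knowledge the constant has not been determined for any $d\geq 2$. For $d=2$ the two ends of (\ref{kpw}) differ by a factor of four. Our first result shows that the limit exists and equals $d-1$.

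\begin{theorem}\label{nets}
Fix an integer $d\geq2$. For all sufficiently small $\eps$,
\[ (d-1)L-(d+3)\log L\ \leq\ \eps f_d(\eps)\ \leq\ (d-1)L+(3d+1)\log L . \]
\end{theorem}

Now let $\gamma\in(0,1]$. A \emph{weighted sample} is a probability measure $Q$ carried by finitely many points, and its \emph{size} is the number of these points. We call $Q$ a \emph{one-sided $(\eps,\gamma)$-approximation} if
\begin{equation}\label{approx}
P(A)-Q(A)<\gamma\max\{P(A),\eps\}\quad\text{for all } A\in\A,
\end{equation}
and a \emph{two-sided} one if the same bound holds for $|P(A)-Q(A)|$. Let $s^-_d(\eps,\gamma)$ be the least $n$ such that every range space of dimension at most $d$ has a one-sided approximation of size at most $n$, and define $s^\pm_d(\eps,\gamma)$ likewise for two-sided approximations. Note that $s^-_d(\eps,\gamma)\geq s^-_d(\eps,1)=f_d(\eps)$.

By a theorem of Li, Long and Srinivasan \cite{LLS} (see also \cite{HS}), both quantities are $O(dL/(\eps\gamma^2))$ for $\eps\leq\frac12$. Our second result gives the leading constant, in terms of the function
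\[ h(u)=(1+u)\log(1+u)-u,\qquad u\geq-1,\qquad h(-1)=1 . \]

\begin{theorem}\label{relative}
Fix an integer $d\geq2$ and a real number $a\in\left[0,\frac{d-1}{2}\right]$. Let $\gamma=\gamma(\eps)\in(0,1]$ satisfy $\gamma=\eps^{a+o(1)}$ as $\eps\to0$. Then
\[ s^-_d(\eps,\gamma)\leq\bigl(d-1-2a+o(1)\bigr)\frac{L}{\eps\, h(-\gamma)},\qquad
s^\pm_d(\eps,\gamma)\leq\bigl(d-1-2a+o(1)\bigr)\frac{L}{\eps\, h(\gamma)} . \]
If $a<\frac12$, then both inequalities are asymptotic equalities. If $a=0$, then the one-sided bound is achieved by an empirical measure, that is, by that many equally weighted points, repetitions being allowed.
\end{theorem}

The case $a=0$ includes every fixed $\gamma$. For $0<a<\frac12$ the theorem reads
\[ s^-_d(\eps,\gamma)\sim s^\pm_d(\eps,\gamma)\sim\frac{2}{\eps\gamma^2}\log\frac{\gamma^2}{\eps^{d-1}} . \]
The constant has a simple interpretation. There are about $\eps^{-d}$ essentially different sets, and a random sample of size $n$ violates the constraint for each of them with probability about $e^{-n\eps h(\pm\gamma)}$. The union bound asks that the expected number of violations be less than $1$. The true threshold is where this number drops below $n$.

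The upper bound in Theorem \ref{nets} uses only standard tools, namely (\ref{vapnik}) and the greedy covering algorithm \cite{Lovasz}. Repairing an incomplete net with a few extra points is also a known idea; see \cite{MDG}. For the lower bounds we thin out the graphs of polynomials at random. Randomising inside the blocks of a design is a familiar device (see, for example, \cite{KMRT}), and Alon \cite{Alon} used randomly thinned lines, which correspond to $d=2$, to obtain partial designs without small blocking sets. In order to deal with arbitrary weights we follow \cite{PR} in passing from the mean absolute deviation to the probability of exceeding the mean, and then we change the measure. The upper bound in Theorem \ref{relative} comes from a rounding lemma that keeps the Chernoff exponent up to a factor arbitrarily close to $1$.

We prove the two theorems in Sections \ref{sectiontwo} and \ref{sectionthree}. Section \ref{remarks} contains a consequence for transversals of hypergraphs and lists the cases that remain open. Implicit constants may depend on $d$ and on the other parameters that are declared fixed, but never on the range space.

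\section{Proof of Theorem \ref{nets}}\label{sectiontwo}

We first recall two facts about families of bounded dimension. The second is needed only in the next section. We write $[N]=\{1,\ldots,N\}$.

\begin{lemma}\label{sauer}
Let $\mathcal{F}$ be a family of subsets of $[N]$ of dimension at most $d$. Then $|\mathcal{F}|\leq(N+1)^d$. If, in addition, $|F\triangle F'|>\alpha N$ for all distinct $F,F'\in\mathcal{F}$, where $0<\alpha\leq1$, then $|\mathcal{F}|\leq e(d+1)(2e/\alpha)^d$.
\end{lemma}
\begin{proof}
The first claim follows from Sauer's lemma \cite{Sauer}. The second is due to Haussler \cite{Haussler}.
\end{proof}

Given points $y_1,\ldots,y_N$, not necessarily distinct, we identify the trace of $A$ with the set $\{i: y_i\in A\}\subseteq[N]$. This does not increase the dimension.

Both lower bounds use the following random range space. Let $q>d$ be a prime, let $\Omega=\mathbb{F}_q^2$, and let $P$ be uniform on $\Omega$. For each of the $q^d$ polynomials $g$ over $\mathbb{F}_q$ of degree less than $d$, let
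\[ \Gamma_g=\{(x,g(x)):x\in\mathbb{F}_q\} \]
be its graph. Given $\xi>0$, put
\[ \eta=(1+\xi)\eps q , \]
and assume that $\eta<1$. Form $A_g\subseteq\Gamma_g$ by keeping each point with probability $\eta$, independently for all points and all $g$. The family $\A$ consists of all the sets $A_g$ and all the sets $\Gamma_g$.

\begin{lemma}\label{construction}
Let $d\geq2$. This range space has the following properties.
\begin{enumerate}
\item[(i)] Its dimension is always at most $d$.
\item[(ii)] With probability at least $1-2q^d\exp(-2\xi^2\eps^2q^3)$,
\begin{equation}\label{sizes}
\eps\leq P(A_g)\leq(1+2\xi)\eps\quad\text{for all } g .
\end{equation}
\item[(iii)] If $g$ is chosen uniformly at random, then each point of $\Omega$ lies on $\Gamma_g$ with probability $1/q$. For every $T\subseteq\Omega$, the random variable $|T\cap\Gamma_g|$ has mean $|T|/q$ and variance at most $|T|/q$.
\end{enumerate}
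\end{lemma}
\begin{proof}
(i) Suppose that $|S|=d+1$ and that every subset of $S$ is a trace. Then $S\subseteq\Gamma_g$ for some $g$. Two different graphs share at most $d-1$ points, so only $A_g$ and $\Gamma_g$ can contain $d$ or more points of $S$. But $S$ has $d+2>2$ subsets with at least $d$ points, a contradiction.

(ii) The size of $A_g$ is binomial with parameters $q$ and $\eta$, and its mean is $(1+\xi)\eps q^2$. By Hoeffding's inequality it deviates from the mean by more than $\xi\eps q^2$ with probability at most $2\exp(-2\xi^2\eps^2q^3)$. Now sum over $g$.

(iii) Each point lies on $q^{d-1}$ graphs. Two distinct points lie together on $q^{d-2}$ graphs if their first coordinates differ, and on none otherwise. Hence the events that they belong to $\Gamma_g$ have nonpositive covariance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nets}]
\emph{Upper bound.} Apply (\ref{vapnik}) with $\tau=\sqrt\eps/L$ and $N=\lceil5dL^3/\eps\rceil$. The right-hand side is at most $4(2N+1)^d\eps^{5d/4}$, which is less than $1$ for small $\eps$. Hence there are points $y_1,\ldots,y_N$ such that
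\[ P_N(A)\geq\eps':=\left(1-\frac1L\right)\eps\quad\text{whenever } A\in\A \text{ and } P(A)\geq\eps . \]
These sets have at most $(N+1)^d$ traces, and it is enough to meet each trace. In any collection of these traces, some index belongs to at least a fraction $\eps'$ of the members. We choose such an index, discard the traces containing it, and repeat. After
\[ m=\left\lceil\frac{\log\left(\eps(N+1)^d\right)}{\eps'}\right\rceil=\frac{(d-1)L+3d\log L+O(1)}{\eps} \]
steps, at most $(N+1)^de^{-\eps'm}\leq1/\eps$ traces remain. Adding one point from each of them gives an $\eps$-net with at most $m+1/\eps$ points, as required.

\emph{Lower bound.} By Bertrand's postulate there is a prime $q$ with $\frac{1}{\eps L}\leq q\leq\frac{2}{\eps L}$. Use the range space above with $\xi=1/L$, so that $\eta\leq3/L$. Since $\xi^2\eps^2q^3\geq1/(\eps L^5)$, the event (\ref{sizes}) has probability $1-o(1)$. Put
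\[ n=\left\lfloor\frac{(d-1)L-(d+3)\log L}{\eps}\right\rfloor \]
and fix $T\subseteq\Omega$ with $|T|\leq n$. By independence, Jensen's inequality and Lemma \ref{construction}(iii),
\[ \Prob\left[T\text{ meets every }A_g\right]\leq\exp\Bigl(-\sum_g(1-\eta)^{|T\cap\Gamma_g|}\Bigr)\leq\exp\left(-q^d(1-\eta)^{n/q}\right). \]
For $L\geq15$ we have $(1+1/L)/(1-\eta)\leq1+5/L$. Since $n\eps\leq dL$, it follows that
\[ q^d(1-\eta)^{n/q}\geq q^d\exp\left(-\frac{n\eta}{q(1-\eta)}\right)\geq(\eps L)^{-d}e^{-n\eps-5d}\geq e^{-5d}\,\frac{L^3}{\eps} . \]
The number of sets $T$ is at most $(q^2+1)^n\leq\exp(3dL^2/\eps)$. So, with probability $1-o(1)$, none of them meets every $A_g$. If this happens together with (\ref{sizes}), then there is no $\eps$-net with at most $n$ points. Therefore $f_d(\eps)\geq n+1$.
\end{proof}

\section{Proof of Theorem \ref{relative}}\label{sectionthree}

We need a lower bound on the tails of weighted Bernoulli sums and a rounding lemma. We also use the formula
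\begin{equation}\label{hformula}
\frac{h(u)}{u^2}=\int_0^1\frac{1-s}{1+su}\,ds .
\end{equation}
It shows that $h(u)/u^2$ is positive, continuous and decreasing on $[-1,\infty)$. In particular, $h(u)\leq u^2$ for all $u$, $h(u)\geq u^2/4$ for $u\leq2$, and $h(-u)\geq h(u)$ for $0\leq u\leq1$.

We start with the probability that a weighted sum reaches its mean. The argument, through the mean absolute deviation, is a standard one; compare \cite{Veraar} and \cite[Section 1]{PR}. The problem of finding the best bound is studied in \cite{MS}, but a crude bound is enough here.

\begin{lemma}\label{atmean}
Let $B_1,\ldots,B_t$ be independent Bernoulli random variables of mean $p\in(0,1)$, let $w_1,\ldots,w_t$ be real numbers, and let $Z=\sum_iw_i(B_i-p)$. Then both $\Prob[Z\geq0]$ and $\Prob[Z\leq0]$ are at least $p(1-p)/4$.
\end{lemma}
\begin{proof}
Put $v=p(1-p)$ and $s^2=\E[Z^2]=v\sum_iw_i^2$. We may assume that $s>0$. Since $v\leq\frac14$,
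\[ \E[Z^4]=3s^4+v(1-6v)\sum_iw_i^4\leq s^4\max\left\{3,\frac1v-3\right\}\leq\frac{s^4}{v} . \]
H\"older's inequality gives $(\E|Z|)^2\geq s^6/\E[Z^4]\geq vs^2$. As $Z$ has mean zero, the Cauchy--Schwarz inequality gives
\[ \tfrac12\E|Z|=\E\left[Z\,\mathbf{1}_{\{Z\geq0\}}\right]\leq s\sqrt{\Prob[Z\geq0]} . \]
Hence $\Prob[Z\geq0]\geq v/4$, and the same applies to $-Z$.
\end{proof}

A change of measure turns this into a tail bound that depends on the number of summands, but not on their weights.

\begin{lemma}\label{tail}
Let $\eta,p\in(0,1)$ and put
\[ K=p\log\frac p\eta+(1-p)\log\frac{1-p}{1-\eta},\qquad\lambda=\log\frac{p(1-\eta)}{\eta(1-p)} . \]
Let $B_1,\ldots,B_t$ be independent Bernoulli random variables of mean $\eta$, and let $w_1,\ldots,w_t$ be real numbers. Then each of the events $\{\sum_iw_iB_i\geq p\sum_iw_i\}$ and $\{\sum_iw_iB_i\leq p\sum_iw_i\}$ has probability at least
\[ \frac{p(1-p)}{4}\exp\left(-tK-2|\lambda|\sqrt t\right). \]
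\end{lemma}
\begin{proof}
Let $E$ be either event and let $J=\sum_iB_i$. Let $\Prob'$ be the law under which the $B_i$ are independent with mean $p$. Then
\[ \frac{d\Prob}{d\Prob'}=\exp\bigl(-tK-\lambda(J-tp)\bigr). \]
By Lemma \ref{atmean} we have $\Prob'[E]\geq p(1-p)/4$, and therefore
\[ \bigl|\E'[J-tp\mid E]\bigr|\leq\sqrt{\frac{\E'[(J-tp)^2]}{\Prob'[E]}}\leq2\sqrt t . \]
The claim follows on applying Jensen's inequality in the identity
\[ \Prob[E]=\Prob'[E]\;\E'\left[\exp\bigl(-tK-\lambda(J-tp)\bigr)\mid E\right].\qedhere \]
\end{proof}

The next lemma says that any collection of deviation constraints can be met by a vector whose number of non-integer coordinates is controlled by the sum of the corresponding Chernoff bounds. It belongs to the line of work on partial colourings \cite{Spencer, LM}. It is closest to the rounding method of Bansal \cite{Bansal} and to the potential method of \cite{LRR}. We give a direct proof, by looking at a minimiser of the potential. For $z\in\mathbb{R}^N$ and $S\subseteq[N]$ we write $z(S)=\sum_{i\in S}z_i$.

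\begin{lemma}\label{rounding}
Let $1\leq n\leq N$ be integers and let $\beta>1$. For $j=1,\ldots,M$, let $S_j\subseteq[N]$, let $m_j\geq\mu_j:=n|S_j|/N$, and let $u_j>-1$ be nonzero. Then there is $z\in[0,1]^N$ such that $z([N])=n$,
\begin{equation}\label{constraints}
\operatorname{sgn}(u_j)\bigl(z(S_j)-\mu_j\bigr)\leq|u_j|\,m_j\quad\text{for } j=1,\ldots,M,
\end{equation}
and the number of non-integer coordinates of $z$ is at most
\[ \frac{\beta}{\beta-1}\Bigl(2+\sum_{j=1}^Me^{-m_jh(u_j)/\beta}\Bigr). \]
\end{lemma}
\begin{proof}
Put $S_0=[N]$, $\mu_0=m_0=n$ and $u_0=1$. For $0\leq j\leq M$ define
\[ \Phi_j(z)=\exp\Bigl\{\frac1\beta\Bigl(\sum_{i\in S_j}\log(1+u_jz_i)-(\mu_j+u_jm_j)\log(1+u_j)\Bigr)\Bigr\}, \]
and let $\Phi=\sum_{j=0}^M\Phi_j$. The vectors $z\in[0,1]^N$ that satisfy $z([N])=n$ and (\ref{constraints}) form a compact polytope, which contains the constant vector $\bar z$ with coordinates $n/N$. Using $\log(1+x)\leq x$ and then $\mu_j\leq m_j$, we get
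\[ \beta\log\Phi_j(\bar z)\leq\mu_j\bigl(u_j-\log(1+u_j)\bigr)-u_jm_j\log(1+u_j)\leq-m_jh(u_j). \]

Let $z$ minimise $\Phi$ on the polytope, and let $r$ be the number of indices $j\geq1$ for which (\ref{constraints}) is an equality. For such an index, $z(S_j)=\mu_j+u_jm_j$. By concavity $\log(1+u_jz_i)\geq z_i\log(1+u_j)$, and so $\Phi_j(z)\geq1$. Consequently
\begin{equation}\label{tight}
r\leq\Phi(z)\leq\Phi(\bar z)\leq1+\sum_{j=1}^Me^{-m_jh(u_j)/\beta}.
\end{equation}

Let $I$ be the set of non-integer coordinates of $z$ and let $k=|I|$. We may assume that $k\geq1$. Let $b_j\in\mathbb{R}^I$ have the entry $u_j/(\beta(1+u_jz_i))$ at $i\in I\cap S_j$ and zero elsewhere. The Hessian of $\Phi$ at $z$, in the coordinates from $I$, equals
\[ G-\beta D,\qquad\text{where }\ G=\sum_{j=0}^M\Phi_j(z)\,b_jb_j^{\mathsf T} \]
and $D$ is the diagonal part of $G$. The term $j=0$ makes all diagonal entries positive.

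Let $V$ be the space of vectors $v\in\mathbb{R}^I$ such that $v(I)=0$ and $v(I\cap S_j)=0$ for each of the $r$ indices above. Then $\dim V\geq k-1-r$. For $v\in V$, the point $z+sv$ lies in the polytope whenever $|s|$ is small. Since $z$ is a minimiser,
\[ v^{\mathsf T}Gv\geq\beta\,v^{\mathsf T}Dv\quad\text{for all } v\in V . \]
By the Courant--Fischer theorem, $D^{-1/2}GD^{-1/2}$ has at least $\dim V$ eigenvalues that are at least $\beta$. This matrix is positive semidefinite and has trace $k$. Hence $\beta(k-1-r)\leq k$, that is, $k\leq\frac{\beta}{\beta-1}(1+r)$. Now apply (\ref{tight}).
\end{proof}

We can now prove the theorem. We treat both cases together by putting $\sigma=-1$ in the one-sided case and $\sigma=1$ in the two-sided case.

\begin{proof}[Proof of the upper bounds in Theorem \ref{relative}]
Fix $\kappa>\kappa'>d-1-2a$, and note that $\kappa'>0$. Put
\[ n=\left\lceil\frac{\kappa L}{\eps\,h(\sigma\gamma)}\right\rceil=\eps^{-1-2a+o(1)} . \]
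The function in (\ref{hformula}) is positive and uniformly continuous on $[-1,1]$. So we can fix $\delta\in(0,1)$ such that, with $\beta=1+\delta$,
\begin{equation}\label{deltachoice}
\frac{\kappa}{\beta}\cdot\frac{h((1-\delta)u)}{h(u)}\geq\kappa'\quad\text{for } 0<|u|\leq1 .
\end{equation}
Since $\rho\,h(\delta/(4\rho))\to\infty$ as $\rho\to0$, we can also fix $\rho\in(0,\delta/8]$ such that
\begin{equation}\label{rhochoice}
\kappa\rho\,h\left(\frac{\delta}{4\rho}\right)\geq8d^2 .
\end{equation}

Let $N=\lceil\eps^{-3d}\rceil$, so that $N\geq n$ for small $\eps$. Apply (\ref{vapnik}) with $\tau=\eps^d$ to $\A$ and to the family of complements, which has the same dimension. For small $\eps$ we obtain points $y_1,\ldots,y_N$ such that
\begin{equation}\label{firststep}
|P(A)-P_N(A)|\leq\eps^d\leq\frac{\delta\gamma\eps}{16}\quad\text{for all } A\in\A .
\end{equation}
The second inequality holds because $1+a<d$.

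Let $\mathcal{F}$ be the family of traces on these points. Let $\mathcal{C}\subseteq\mathcal{F}$ be a maximal subfamily in which any two members have a symmetric difference of size more than $\rho\eps N$. For each $F\in\mathcal{F}$ choose $C_F\in\mathcal{C}$ with $|F\triangle C_F|\leq\rho\eps N$. Let $\mathcal{R}$ consist of the sets $F\setminus C_F$ and $C_F\setminus F$. By Lemma \ref{sauer}, $|\mathcal{C}|=O(\eps^{-d})$ and $|\mathcal{R}|\leq2(N+1)^d$.

We apply Lemma \ref{rounding} with the following constraints $(S,m,u)$.
\begin{itemize}
\item For $S\in\mathcal{C}$ take $m=n\max\{|S|/N,\eps\}$ and $u=-(1-\delta)\gamma$. In the two-sided case take also $u=(1-\delta)\gamma$.
\item For $S\in\mathcal{R}$ take $m=\rho\eps n$ and $u=\delta\gamma/(4\rho)$. If this number is less than $1$, take also its negative.
\end{itemize}
A constraint of the first kind has $mh(u)/\beta\geq\kappa'L$, by (\ref{deltachoice}). For a constraint of the second kind, the monotonicity of (\ref{hformula}), the inequality $n\eps\gamma^2\geq\kappa L$ and (\ref{rhochoice}) give
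\[ \frac{mh(u)}{\beta}\geq\frac12\,n\eps\gamma^2\rho\,h\left(\frac{\delta}{4\rho}\right)\geq4d^2L . \]
There are at most $4(N+1)^d\leq\eps^{-4d^2}$ constraints of the second kind. Hence the vector $z$ given by the lemma has $k=O(1+\eps^{\kappa'-d})$ non-integer coordinates. Since $d-\kappa'<1+2a$, there is a fixed $c>0$ such that
\begin{equation}\label{few}
k\leq\eps^cn\quad\text{for small }\eps .
\end{equation}

Let $Q$ give weight $z_i/n$ to $y_i$. Its size is at most $n+k=(1+o(1))n$. Write $\Delta(S)=|S|/N-z(S)/n$ for $S\subseteq[N]$. Then $|\Delta(S)|\leq\delta\gamma\eps/4$ for all $S\in\mathcal{R}$. Indeed, a constraint was omitted only if $\rho\leq\delta\gamma/4$, and in that case $\Delta(S)\leq\rho\eps\leq\delta\gamma\eps/4$ holds automatically.

Let $A\in\A$ have trace $F$, and put $\ell=\max\{P(A),\eps\}$. We have
\[ \Delta(F)=\Delta(C_F)+\Delta(F\setminus C_F)-\Delta(C_F\setminus F) \]
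and, by (\ref{firststep}), $\max\{|C_F|/N,\eps\}\leq(1+\frac\delta8+\frac\delta{16})\ell$. Using (\ref{firststep}) once more, we obtain
\begin{equation}\label{slack}
P(A)-Q(A)\leq\left(1-\delta+\frac\delta8+\frac\delta{16}+\frac\delta2+\frac\delta{16}\right)\gamma\ell=\left(1-\frac\delta4\right)\gamma\ell .
\end{equation}
In the two-sided case the same bound holds for $Q(A)-P(A)$. As $\kappa>d-1-2a$ was arbitrary, the upper bounds follow.

Finally, suppose that $a=0$ and $\sigma=-1$. Let $Q'$ be the empirical measure of the at most $n+k$ points $y_i$ with $z_i>0$. Then $Q'\geq(1-k/n)Q$, and so (\ref{slack}) gives
\[ P(A)-Q'(A)\leq\left(1-\frac\delta4\right)\gamma\ell+\frac kn\,\ell . \]
By (\ref{few}) we have $k/n=o(\gamma)$. Hence $Q'$ satisfies (\ref{approx}) for small $\eps$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{relative}]
Let $a<\frac12$. By passing to subsequences we may assume that $\gamma$ tends to a limit $\gamma_0\in[0,1]$. If $\sigma=-1$ and $\gamma_0=1$, then $a=0$ and $h(-\gamma)\to1$, and the claim follows from $s_d^-(\eps,\gamma)\geq f_d(\eps)$ and Theorem \ref{nets}. We exclude this case from now on.

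Fix $0<\kappa<\kappa'<d-1-2a$ and put
\[ n=\left\lfloor\frac{\kappa L}{\eps\,h(\sigma\gamma)}\right\rfloor=\eps^{-1-2a+o(1)} . \]
We show that, for small $\eps$, some range space of dimension at most $d$ has no approximation of size at most $n$.

\emph{Choice of parameters.} Let $u=\sigma(1+4\delta)\gamma$, where $\delta\in(0,\frac1{20}]$ is fixed and so small that $\lim u>-1$ and
\begin{equation}\label{deltatwo}
\kappa(1+\delta)(1+24\delta)\lim\frac{h(u)}{h(\sigma\gamma)}<\kappa' .
\end{equation}
This is possible because, by (\ref{hformula}), the limit in (\ref{deltatwo}) exists and tends to $1$ as $\delta\to0$. Fix $b\in(a,\frac12)$ and let $\xi=\eps^b$, so that $\xi=o(\gamma)$. Choose a prime $q$ with $\delta/\eps\leq q\leq2\delta/\eps$, and consider the random range space of Lemma \ref{construction}. Then $\delta\leq\eta\leq3\delta$. Since $\xi^2\eps^2q^3\geq\delta^3\eps^{2b-1}$, the event (\ref{sizes}) has probability $1-o(1)$.

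\emph{Candidates.} Call a weighted sample $Q$ a \emph{candidate} if it has size at most $n$ and
\begin{equation}\label{candidate}
\sigma\bigl(qQ(\Gamma_g)-1\bigr)\leq\gamma\quad\text{for all } g .
\end{equation}
This notion does not depend on the random sets $A_g$. Since $P(\Gamma_g)=1/q\geq\eps$, every approximation of size at most $n$ is a candidate.

Group the candidates according to the values $\lfloor q^4Q(\{y\})\rfloor$, $y\in\Omega$, and choose one representative from each group. There are at most $(q^6+1)^n\leq q^{7n}$ groups. Two candidates in the same group differ by at most $q^{-2}=o(\gamma\eps)$ on every subset of $\Omega$.

Fix a representative $Q$, and let $t_g$ be the number of its points on $\Gamma_g$. Call $g$ \emph{typical} if
\begin{equation}\label{typical}
\sigma\bigl(qQ(\Gamma_g)-1\bigr)\geq-\delta\gamma\qquad\text{and}\qquad t_g\leq(1+\delta)\frac nq .
\end{equation}
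By (\ref{candidate}) and Lemma \ref{construction}(iii), the numbers $\gamma-\sigma(qQ(\Gamma_g)-1)$ are nonnegative and have average $\gamma$. Markov's inequality shows that the first condition in (\ref{typical}) holds for at least a fraction $\delta/(1+\delta)$ of the polynomials. By Lemma \ref{construction}(iii) and Chebyshev's inequality, the second condition fails for at most a fraction $q/(\delta^2n)=O(1/L)$. So, for small $\eps$, at least $\delta q^d/4$ polynomials are typical.

\emph{The probability of a violation.} Put $p=(1+u)\eta$. This number is at most $\frac12$ and stays away from $0$. For typical $g$, let $E_g$ be the event
\[ \sigma\bigl(Q(A_g)-pQ(\Gamma_g)\bigr)\geq0 . \]
Now $Q(A_g)$ is a weighted sum of $t_g$ independent Bernoulli variables of mean $\eta$, and the weights add up to $Q(\Gamma_g)$. So Lemma \ref{tail} applies to $E_g$. In its notation,
\[ K=\eta h(u)+(1-\eta)\,h\left(-\frac{\eta u}{1-\eta}\right)\leq\eta h(u)+\frac{\eta^2u^2}{1-\eta}\leq(1+24\delta)\,\eta h(u), \]
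where we used $u^2\leq4h(u)$ and $\eta\leq3\delta\leq\frac12$. Hence
\[ t_gK\leq(1+\delta)(1+24\delta)(1+\xi)\,n\eps\,h(u). \]
Moreover, $|\lambda|=O(\gamma)$ and $t_g=O(L/\gamma^2)$, so that $|\lambda|\sqrt{t_g}=O(\sqrt L)$. By Lemma \ref{tail} and (\ref{deltatwo}),
\[ \Prob[E_g]\geq\eps^{\kappa'} \]
for small $\eps$, uniformly in $Q$ and in typical $g$.

For a fixed $Q$ the events $E_g$ are independent. So the probability that there is a representative for which none of them occurs is at most
\[ q^{7n}\exp\left(-\tfrac14\delta q^d\eps^{\kappa'}\right)=\exp\left(\eps^{-1-2a+o(1)}-\eps^{-(d-\kappa')+o(1)}\right). \]
This tends to $0$, because $d-\kappa'>1+2a$. We may therefore fix an outcome in which (\ref{sizes}) holds and every representative has a typical $g$ for which $E_g$ occurs.

\emph{Conclusion.} Let $Q'$ be any candidate, let $Q$ be its representative, and let $g$ be as just described. From $E_g$, the first condition in (\ref{typical}), and $0<1+u\leq3$, we get
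\begin{align*}
\sigma\left(\frac{Q(A_g)}{\eps}-1\right)&\geq\sigma\bigl((1+u)(1+\xi)(1-\sigma\delta\gamma)-1\bigr)\\
&=\sigma u-(1+u)\delta\gamma+O(\xi)\ \geq\ (1+\delta-o(1))\gamma .
\end{align*}
Since $Q'(A_g)=Q(A_g)+o(\gamma\eps)$ and $\eps\leq P(A_g)\leq\eps+o(\gamma\eps)$, it follows that
\[ \sigma\bigl(Q'(A_g)-P(A_g)\bigr)>\gamma\max\{P(A_g),\eps\} \]
for small $\eps$. Thus no candidate is an approximation. The range space has dimension at most $d$ by Lemma \ref{construction}(i), and $\kappa<d-1-2a$ was arbitrary, so the proof is complete.
\end{proof}

\section{Concluding remarks}\label{remarks}

Theorem \ref{nets} can be restated for hypergraphs. Consider a finite hypergraph with nonempty edges and dimension at most $d$, where $d\geq2$ is fixed. Let $\tau$ be its transversal number and $\tau^*$ its fractional transversal number. After normalisation, an optimal fractional transversal is a probability measure that gives every edge mass at least $1/\tau^*$. Hence
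\[ \tau\leq(d-1+o(1))\,\tau^*\log\tau^*\qquad\text{as }\tau^*\to\infty . \]
The constant $d-1$ cannot be lowered, because the sets $A_g$ of Section \ref{sectiontwo} form a hypergraph with $\tau^*\leq1/\eps$ and $\tau\geq(d-1-o(1))L/\eps$. In that example any two edges share at most $d-1$ points.

The constant $d-1-2a$ in Theorem \ref{relative} vanishes at $a=\frac{d-1}2$, which is where discrepancy bounds take over. A theorem of Matou\v{s}ek \cite{Matousek} gives samples of size $O\bigl((\eps\gamma)^{-2d/(d+1)}\bigr)$ with absolute error less than $\eps\gamma$. This size is $O(1/(\eps\gamma^2))$ exactly when $\gamma=O(\eps^{(d-1)/2})$. For $d=2$, therefore, Theorem \ref{relative} is sharp for every exponent $a$ below this transition.

Two cases are not settled by our arguments. First, for $d\geq3$ and $\frac12\leq a<\frac{d-1}2$ we have proved only the upper bound. The range space of Lemma \ref{construction} has about $\eps^{-2}$ points, which is too few in this range. A random subset of $\mathbb{F}_q^d$, with the hyperplanes as ranges, is a natural replacement, but the events $E_g$ would then no longer be independent. Second, our lower bounds allow arbitrary weights, and in our upper bounds all but a vanishing fraction of the weights are equal. We were able to make all of them equal only in the one-sided case with $a=0$. We do not know whether equal weights achieve the same constants in the other cases.

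\end{document}
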